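# Steering Iterated Reinterpretation by Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinterpretation operators resolve a conflict between a receiver's ontology and a trigger by renaming symbols and linking their old and new readings with bridging axioms. For complex triggers they violate the first postulate of Darwiche and Pearl: a trigger may leave a trace although a later trigger subsumes it. We ask how large this trace can be if a sender only repeats the parts of one consistent ontology and finally sends the whole. For the weak reinterpretation operator it can be arbitrary. Given a finite set $\Sigma$ of concept and role names, we construct, over a larger public vocabulary, a receiver and a consistent sender with three parts. Neither says anything about $\Sigma$, yet every consistent TBox over $\Sigma$ is the outcome, restricted to $\Sigma$, of some number of rounds. This holds in $\mathcal{EL}_\bot$ and in $\mathcal{ALC}$, for all selection functions. With two parts, the receiver can prevent this by suitable choices. Finitely many ground triggers yield only finitely many outcomes if constants are not reinterpreted. Finally, already in $\mathcal{EL}_\bot$ it is undecidable whether the number of rounds affects what is believed about a given concept name.

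## 1 Introduction

An ontology is often communicated in parts, and a part may arrive more than once. A receiver who revises her own ontology after each message would like the result to depend on what the sender says, and as little as possible on how often he says it.

This paper examines that expectation for the weak reinterpretation operator (Özçep 2008; 2016). The operator treats a conflict as a sign that the two agents use some symbol differently. The receiver moves her readings into an internal vocabulary, accepts the trigger, and connects the old and new readings by as many inclusions as consistency allows.

Özçep (2016) showed that the first iteration postulate of Darwiche and Pearl (1997) holds for this operator on literals and fails on complex triggers. In his counterexample, one assertion inferred from an earlier trigger survives a later, stronger trigger. He argues that its survival is reasonable. This leaves the question of what else can survive. *If a sender repeats the parts of a fixed consistent ontology and then sends all of it, which ontologies can the receiver end up with?*

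The postulate would allow exactly one outcome. Our main result is that all consistent TBoxes over a prescribed finite vocabulary $\Sigma$ can occur, for one suitably constructed receiver and one sender with three parts. The parts are sent in a fixed cyclic order, so the sender controls only the number of rounds. In effect, the digits of this number are a program, and the final revision executes it. No symbol of $\Sigma$ is ever reinterpreted. Moreover, every conflict on the way has exactly one minimal resolution, so no selection function protects the receiver.

Three further results delimit the effect. Two parts do not suffice against a receiver who chooses well. Ground triggers give finitely many outcomes as long as constants keep their meaning. And no algorithm recognizes whether the number of rounds matters for a given concept name.

Sect. 2 fixes the logical notation, and Sect. 3 recalls the operator. The results are stated and discussed in Sect. 4, which is followed by related work and a conclusion. All proofs are in the appendix.

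## 2 Terminology and Logical Preliminaries

Concepts of $\mathcal{EL}_\bot$ are built from concept names, $\top$ and $\bot$ by $C\sqcap C'$ and $\exists r.C$. The logic $\mathcal{ALC}$ adds $\neg C$. The semantics is the usual one, with nonempty domains. We write $\exists r^i.C$ for $i$ nested restrictions. A relation is *serial* if every element has a successor.

A *TBox* is a finite set of concept inclusions, and $C\equiv C'$ abbreviates two inclusions. An *ontology* may also contain finitely many role inclusions, concept assertions, possibly negated role assertions, and equations between constants. A *ground trigger* is a consistent finite set of literals $A(a)$, $\neg A(a)$, $r(a,b)$, $\neg r(a,b)$. Every consistent ontology has a countably infinite model, obtained by adding disjoint copies to a countable model.

Let $\Sigma$ be a set of concept and role names, and let $X,Y$ be ontologies.

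- $X\equiv^\Sigma Y$ means that $X$ and $Y$ entail the same $\mathcal{ALC}$ concept inclusions and the same role inclusions over $\Sigma$.
- $X\approx^\Sigma Y$ means that the infinite models of $X$ and of $Y$ have the same $\Sigma$-reducts.

The second relation implies the first, because a countermodel to an inclusion remains one when disjoint copies are added. We call $X$ *silent on $\Sigma$* if $X\approx^\Sigma\emptyset$. A silent ontology is consistent and entails only tautological inclusions over $\Sigma$.

For a concept $E$ and a TBox $X$, the *guarded* TBox $E\cdot X$ is
$$\{E\sqcap C\sqsubseteq C'\mid (C\sqsubseteq C')\in X\}.$$
It has the same effect as $X$ in interpretations where $E$ holds everywhere, and it is vacuous in those where $E$ is empty.

## 3 Reinterpretation Operators and Forced Steps

Fix a finite public vocabulary $\mathcal V$. Triggers are consistent ontologies over $\mathcal V$. The receiver's ontology $O$ is consistent and may also contain internal symbols. We write $\mathcal K(O)$ for the class of $\mathcal V$-reducts of its models.

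At each step, a substitution $\sigma$ replaces every $P\in\mathcal V$ by a fresh internal symbol $P'$. The set $\mathcal B$ of *bridging axioms* contains $a\doteq a'$ for each constant $a\in\mathcal V$. For each concept or role name $P\in\mathcal V$ it contains
$$P^{\uparrow}:=(P\sqsubseteq P')\qquad\text{and}\qquad P^{\downarrow}:=(P'\sqsubseteq P).$$
Discarding $P^\uparrow$ allows $P$ to grow, and discarding $P^\downarrow$ allows it to shrink.

**Definition 1** (Özçep 2008; 2016). Let $\mathcal R$ be the family of maximal subsets of $\mathcal B$ that are consistent with $O\sigma\cup T$. Let the selection function $\gamma$ pick a nonempty subfamily. The *weak reinterpretation* of $O$ by $T$ is
$$O\otimes T=O\sigma\cup T\cup\bigcap\gamma(\mathcal R).$$

It is convenient to describe a step by the axioms that it discards. A symbol is *reinterpreted* if one of its bridging axioms is discarded.

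**Definition 2.** A set $D\subseteq\mathcal B$ is a *repair* if $O\sigma\cup T\cup(\mathcal B\setminus D)$ is consistent. The step is *forced* if there is a least repair.

The members of $\mathcal R$ are the complements of the minimal repairs. Repairs exist, since both $O$ and $T$ have countably infinite models.

Let $\mathcal I,\mathcal J$ be $\mathcal V$-interpretations with the same domain. We write $\mathcal I\to_D\mathcal J$ if all axioms of $\mathcal B\setminus D$ hold when primed symbols are read in $\mathcal I$ and unprimed symbols in $\mathcal J$. For a class $\mathcal K$ of interpretations put
$$\mathcal K[D,T]=\{\mathcal J\models T\mid \mathcal I\to_D\mathcal J\text{ for some }\mathcal I\in\mathcal K\}.$$

**Proposition 1.**

1. $D$ is a repair iff $\mathcal K(O)[D,T]\ne\emptyset$. If the step discards $D$, then $\mathcal K(O\otimes T)=\mathcal K(O)[D,T]$.
2. A repair $D$ is least iff each single axiom of $D$ is inconsistent with $O\sigma\cup T$. In that case every selection function discards exactly $D$.
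3. Suppose that $\mathcal V$ has no constants and the step is forced. Then the variant of $\otimes$ that renames only minimal conflicting symbol sets (Özçep 2016, Definitions 2 and 4) gives the same class $\mathcal K(O\otimes T)$.

Thus a sequence of forced steps has the same outcome for all selection functions, including those that change with the history. The following example contains the mechanism on which our construction rests.

**Example 1.** Let
$$\begin{aligned}
O&=\{\top\sqsubseteq G,\ \ \exists R.\top\sqsubseteq\bot\},\\
T_{\rm fill}&=\{\top\sqsubseteq\exists v.\exists R.\top,\ \ G\sqsubseteq\exists R.\top\},\\
T_{\rm clear}&=\{\exists R.\exists R.\top\sqsubseteq\bot,\ \ G\sqcap\exists R.\top\sqsubseteq\bot\}.
\end{aligned}$$
The triggers are jointly consistent: let $G$ be empty, $v$ the total relation, and $R$ a single edge between distinct elements.

On receiving $T_{\rm fill}$, the receiver must discard $R^\uparrow$, and this suffices. She still believes $\top\sqsubseteq G$, so she concludes that $R$ is serial. On receiving $T_{\rm clear}$, she must discard $R^\downarrow$, and again this suffices. Now she concludes that $R$ is empty. Alternating the triggers makes her create new readings of $R$ forever. She never gives up $\top\sqsubseteq G$, because neither trigger alone contradicts it.

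## 4 Outcomes of Iterated Reinterpretation

Let the sender's ontology be $S=T_0\cup T_1\cup T_2$. He sends $m$ rounds of $T_1,T_2,T_0$ and then sends $S$. The intermediate ontologies and the outcome are
$$O_0=O,\qquad O_t=O_{t-1}\otimes T_{t\bmod 3},\qquad F_m=O_{3m}\otimes S.$$
Every $F_m$ contains $S$, so the receiver ends by accepting everything that the sender holds.

In the form adapted to ontologies by Özçep (2016), the first postulate of Darwiche and Pearl reads:

**(RDP 1)** If $T'\models T$, then $(O\otimes T)\otimes T'\equiv^{\mathcal V}O\otimes T'$.

Since $S$ entails each of its parts, the postulate would give $F_m\equiv^{\mathcal V}F_0$ for all $m$. The main result shows that the opposite extreme occurs.

**Proposition 2.** Let $\mathcal L$ be $\mathcal{EL}_\bot$ or $\mathcal{ALC}$, and let $\Sigma$ be a finite set of concept and role names. One can construct $\mathcal L$-TBoxes $O,T_0,T_1,T_2$ over a finite public vocabulary $\mathcal V\supseteq\Sigma$ with the following properties.

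1. The steps leading to the $O_t$ and to $F_0$ are forced. The ontologies $S$, $F_0$ and all $O_t$ are silent on $\Sigma$. In particular, $S$ is consistent.
2. For every consistent $\mathcal L$-TBox $H$ over $\Sigma$, possibly with additional concept names, there is a number $m$ such that the step leading to $F_m$ is forced and
$$F_m\approx^\Sigma H,\qquad\text{hence}\qquad F_m\equiv^\Sigma H.$$
The number $m$ is computable from $H$ and, for fixed $\Sigma$, has at most quadratically many digits in the size of $H$.
3. Only one concept name and three role names are reinterpreted in these steps. None of them belongs to $\Sigma$.

The four TBoxes do not depend on $H$. Nor does the sender have to say anything false about $\Sigma$, since every infinite interpretation of $\Sigma$ expands to a model of $S$. A receiver who monitors her beliefs about $\Sigma$ notices nothing until the last message.

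The proof has three stages. First, three roles are filled and cleared in rotation, as in Example 1. At each step one role is filled, one is cleared, and the third keeps its meaning and passes data on. This lets the sender add a fresh copy of any fixed TBox at every step, connected to the preceding copy. Second, the copies maintain a counter. The final trigger marks the last copy, and copy number $t$ then carries out the instruction given by digit number $t$ of the final count. Third, a fixed finite set of instructions suffices to write down any TBox.

An exponential number of rounds cannot be avoided in general. Two role names already give $2^k$ inequivalent TBoxes of the form $\{\top\sqsubseteq\exists r_{1}.\cdots\exists r_{k}.\top\}$, or alternatively $\{A\sqsubseteq\exists r_{1}.\cdots\exists r_{k}.\top\}$ with a concept name $A$, and these need distinct values of $m$.

One might hope at least to recognize the senders for which repetition matters. In $\mathcal{EL}_\bot$ a single forced step is easy to compute. By Proposition 1.2 it takes one consistency test per bridging axiom, and consistency in $\mathcal{EL}_\bot$ with role inclusions is decidable in polynomial time (Baader, Brandt, and Lutz 2005). The iteration nevertheless cannot be analyzed effectively.

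**Proposition 3.** Given $\mathcal{EL}_\bot$-TBoxes $O,T_0,T_1,T_2$ and a concept name $A$, both of the following are undecidable:

1. whether $F_m\models\top\sqsubseteq A$ for some $m$;
2. whether $F_m\equiv^{\{A\}}F_0$ for all $m$.

This remains true if $S$ is promised to be consistent and all steps, for all $m$, are promised to be forced.

We turn to the limits of the effect. Repeating the trigger just received does not change $\mathcal K(O)$. With two triggers it therefore suffices to consider the two alternating sequences.

**Proposition 4.** Let two triggers be sent alternately, producing $O_1,O_2,\dots$, and let $S$ be any trigger. The receiver can select one minimal repair at each alternating step so that the classes $\mathcal K(O_t\otimes S)$, $t\ge0$, lie on finitely many chains under inclusion, whatever she selects for $S$. In particular, this holds if the alternating steps are forced. Up to $\equiv^{\{A,r\}}$, the outcomes then include only finitely many of the TBoxes $\{A\sqsubseteq\exists r^p.A\}$ with $p$ prime.

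Her strategy is to undo only what she did in the preceding step. Consequently, three is the least number of parts with which a sender can reach every consistent TBox over $\{A,r\}$ regardless of the receiver's choices.

For ground triggers a stronger bound holds, even if they contradict each other.

**Proposition 5.** Fix $\mathcal V$ and $O$. Over all finite sequences of ground triggers, and all selections that reinterpret no constant, the resulting ontologies have only finitely many different classes of public models.

Table 1 collects these results. The difference between atomic and complex triggers that Özçep found for single postulates thus becomes a difference between finitely many outcomes and all possible ones.

| Repeated triggers | Receiver's choices | Outcomes | Proposition |
|---|---|---|---|
| ground | any that spare the constants | finitely many | 5 |
| two, arbitrary | suitable ones | finitely many chains | 4 |
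| three suitable TBoxes, jointly consistent | irrelevant | all consistent TBoxes over $\Sigma$ | 2 |

*Table 1: Outcomes of the weak operator. The first two rows hold for every initial ontology, the third for a suitable one.*

## 5 Related Work

The closest result is the failure of (RDP 1) for complex triggers (Özçep 2016). Its proof adapts an example of Delgrande and Schaub (2003), uses a disjunctive assertion, and applies to selection functions that prefer to leave constants alone. Proposition 2 needs no disjunction, applies to all selection functions, and makes the discrepancy an arbitrary consistent TBox. The operators of Delgrande and Schaub are propositional, so over a finite alphabet they have only finitely many inequivalent outcomes.

Eschenbach and Özçep (2010) studied consistent sequences of literal triggers. They gave conditions under which the weak operator stabilizes and showed that stronger operators need not do so. Our question concerns the range of outcomes after the receiver has accepted the sender's whole ontology.

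Liberatore (2025) asks which belief states various propositional revision operators can reach. There the inputs may be chosen freely to suit the target, whereas here they are fixed in advance and jointly consistent. In spirit, Proposition 2 resembles McKelvey's (1976) theorem on the power of an agenda setter in majority voting, although the proofs are unrelated.

Technically, the nearest work is that of Kazakov and Ponomaryov (2017) on semantic imports. They use independent copies of ontologies to express large or infinite families of axioms, and they show that entailment in cyclic $\mathcal{EL}$ networks is undecidable. Our chains of copies exploit the same phenomenon. In their setting, however, the designer declares which symbols are shared. Here that is decided by minimal conflict resolution, and the triggers that cause the conflicts must be consistent with each other. Naming subconcepts and encoding counters or words by nested existential restrictions are standard techniques.

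## 6 Conclusion

The weak reinterpretation operator makes no explicit use of the revision history. Its internal vocabulary nevertheless records that history, and a later trigger can turn the record into public beliefs. With three jointly consistent triggers and a suitable initial ontology, the number of repetitions alone can select any consistent TBox over a prescribed vocabulary.

Özçep (2016) suggests dynamic operators that weight symbols by how often they have been reinterpreted. As long as such weights only choose among minimal repairs, Proposition 2 applies to them unchanged. To avoid it, an operator has to give up bridging axioms that it could keep, or change the bridging language or the form of the result.

We have not treated the strong reinterpretation operators or targets with assertions. It also remains open whether two triggers suffice against some natural fixed selection function.

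## Appendix: Proofs

### Proof of Proposition 1

A model of $O\sigma\cup T\cup(\mathcal B\setminus D)$ consists of a model of $O$, with its public part $\mathcal I$ stored in the primed symbols, and a model $\mathcal J$ of $T$ with $\mathcal I\to_D\mathcal J$. This gives part 1.

An axiom $\beta$ that is inconsistent with $O\sigma\cup T$ belongs to every repair. If $\beta$ is consistent with it, then $\mathcal B\setminus\{\beta\}$ is a repair. This gives part 2.

For part 3, let $D$ be the least repair. Renaming only the symbols in a set $N$ restores consistency iff the bridging axioms for $N$ form a repair, that is, iff $N$ contains every symbol with an axiom in $D$. So there is exactly one minimal conflicting set. Among its bridging axioms the variant again discards exactly $D$. Leaving any other symbol unrenamed amounts to keeping both of its bridging axioms. $\square$

### Proof of Proposition 2

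We need two lemmas.

**Chains of copies.** Let $\Gamma$ be a finite set of concept and role names containing a role $v$. Let $\mathrm{Init}(\mathbf X)$ and $\mathrm{Step}(\mathbf X,\mathbf Y)$ be TBoxes over $\Gamma$ and tuples $\mathbf X,\mathbf Y$ of $q\ge1$ further concept names each. With fresh tuples $\mathbf X_t=(X_t^1,\dots,X_t^q)$ put
$$U_n=\mathrm{Init}(\mathbf X_0)\cup\bigcup_{t=1}^n\mathrm{Step}(\mathbf X_{t-1},\mathbf X_t),\qquad U_n^+=U_n\cup\{\top\sqsubseteq\exists v.X_n^1\}.$$
Call an interpretation *full* if its domain $\Delta$ is infinite and $v$ denotes $\Delta\times\Delta$.

Let $\mathcal V$ consist of $\Gamma$, new concept names $G,M_1,\dots,M_q$, and new roles $R_0,R_1,R_2$. Indices of $R$ and $T$ are read modulo 3. Write $\mathbf R_k$ for the tuple $(\exists R_k.M_1,\dots,\exists R_k.M_q)$. The receiver starts with
$$O=\{\top\sqsubseteq G\sqcap\exists v.\top\sqcap\exists R_0.\top\sqcap\exists R_2.\top,\ \ \exists R_1.\top\sqsubseteq\bot\}\cup\mathrm{Init}(\mathbf R_0).$$
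The trigger $T_k$ consists of
$$\begin{aligned}
&(1)&&\top\sqsubseteq\exists v.\exists R_k.\top,\\
&(2)&&\exists R_{k+1}.\exists R_{k+1}.\top\sqsubseteq\bot,\\
&(3)&&G\sqsubseteq\exists R_k.\top,\\
&(4)&&G\sqcap\exists R_{k+1}.\top\sqsubseteq\bot,\\
&(5)&&G\cdot\mathrm{Step}(\mathbf R_{k-1},\mathbf R_k),\\
&(6)&&(\exists v.\exists R_0.\top)\sqcap(\exists v.\exists R_1.\top)\sqcap(\exists v.\exists R_2.\top)\sqsubseteq\exists v.\exists R_0.M_1.
\end{aligned}$$

**Lemma 1.** Suppose that every $U_n$ has a full model.

(a) Every full $\Gamma$-interpretation expands to a model of $S$.

(b) All steps leading to the $O_t$ are forced. The $\Gamma$-reduct of every full model of $U_t$ expands to a model of $O_t$.

(c) Let $n=3m$, and suppose that $U_n^+$ has a full model. Then the step leading to $F_m$ is forced. The $\Gamma$-reduct of every full model of $U_n^+$ expands to a model of $F_m$, and the $\Gamma$-reduct of every model of $F_m$ expands to a model of $U_n^+$.

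Only $G,R_0,R_1,R_2$ are reinterpreted in these steps.

**Proof.** (a) Choose pairwise distinct elements $e,\mu_0,\dots,\mu_q$ and put
$$M_j=\{\mu_j\}\ \ (1\le j\le q),\qquad G=\emptyset,\qquad R_0=\{(e,\mu_1)\},\qquad R_1=R_2=\{(e,\mu_0)\}.\tag{$*$}$$
Axioms (3)–(5) are vacuous. No $R_k$ has a path of length two, so (2) holds. Axioms (1) and (6) hold because $v$ is total.

(b) Let $\mathcal C_t$ be the class of $\mathcal V$-interpretations with the following two properties.

(i) $G$ holds everywhere, $v$ is serial, and $R_{t+1}$ is empty.

(ii) There are serial relations $\rho_{-1},\rho_0,\dots,\rho_t$ on the domain, with $\rho_{t-1}=R_{t-1}$ and $\rho_t=R_t$, such that $U_t$ holds when each $X_i^j$ denotes the set of elements with a $\rho_i$-successor in $M_j$.

Every full model of $U_t$ has an *encoding* in $\mathcal C_t$ with the same $\Gamma$-reduct. To obtain it, choose any distinct $\mu_0,\dots,\mu_q$ and put $M_j=\{\mu_j\}$ and
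$$\rho_{-1}=\Delta\times\{\mu_0\},\qquad \rho_i=(\Delta\times\{\mu_0\})\cup\bigcup_{j=1}^q\big(X_i^j\times\{\mu_j\}\big)\quad(0\le i\le t).$$
Then interpret $G$ and the $R_k$ as (i) and (ii) require. In particular, $\mathcal C_t\neq\emptyset$.

We prove $\mathcal K(O_t)=\mathcal C_t$ by induction. For $t=0$ this is the definition of $O$. Assume it for $t$, and let $D=\{R_{t+1}^\uparrow,R_{t-1}^\downarrow\}$. Recall that $R_{t-1}=R_{t+2}$.

In an interpretation where $G$ holds everywhere and $v$ is serial, $T_{t+1}$ holds iff
$$R_{t+1}\text{ is serial},\qquad R_{t-1}\text{ is empty},\qquad \mathrm{Step}(\mathbf R_t,\mathbf R_{t+1})\text{ holds}.$$
Indeed, these conditions are (3)–(5). They imply (1) and (2), and they make the left side of (6) empty.

Suppose that $\mathcal I\in\mathcal C_t$ and $\mathcal I\to_D\mathcal J\models T_{t+1}$. Then $\mathcal I$ and $\mathcal J$ agree on all symbols except $R_{t-1}$ and $R_{t+1}$. Appending $\rho_{t+1}=R_{t+1}^{\mathcal J}$ to the relations for $\mathcal I$ shows that $\mathcal J\in\mathcal C_{t+1}$.

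Conversely, let $\mathcal J\in\mathcal C_{t+1}$. Then $\mathcal J\models T_{t+1}$. Obtain $\mathcal I$ from $\mathcal J$ by setting $R_{t-1}=\rho_{t-1}$ and $R_{t+1}=\emptyset$. Then $\mathcal I\in\mathcal C_t$. From $\mathcal I$ to $\mathcal J$, the role $R_{t+1}$ only grows and $R_{t-1}$ only shrinks, so $\mathcal I\to_D\mathcal J$.

Hence $\mathcal C_t[D,T_{t+1}]=\mathcal C_{t+1}\ne\emptyset$, and $D$ is a repair. The axiom $R_{t+1}^\uparrow$ cannot be kept, because the old $R_{t+1}$ is empty and (1) makes the new one nonempty. The axiom $R_{t-1}^\downarrow$ cannot be kept, because the old $R_{t-1}$ is serial and (2) forbids paths of length two in the new one. Neither argument uses another bridging axiom. By Proposition 1, the step is forced and $\mathcal K(O_{t+1})=\mathcal C_{t+1}$.

(c) In $\mathcal C_n$ the concept $G$ holds everywhere, $R_0$ and $R_2$ are serial, and $R_1$ is empty. In a model of $S$, each $R_k$ is nonempty and has no path of length two. Moreover $G$ is empty there, by (3) of $T_0$ and (4) of $T_2$. So each single axiom of
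$$D=\{G^\downarrow,R_0^\downarrow,R_2^\downarrow,R_1^\uparrow\}$$
is inconsistent with $O_n\sigma\cup S$.

Take any full model of $U_n^+$. Choose $e\in X_n^1$ and distinct $\mu_0,\dots,\mu_q$ different from $e$. Let $\mathcal I\in\mathcal C_n$ be the resulting encoding, and let $\mathcal J\models S$ be given by $(*)$ on the same $\Gamma$-reduct. Since $(e,\mu_1)\in\rho_n$ and $(e,\mu_0)\in\rho_{n-1}$, we have $\mathcal I\to_D\mathcal J$. Thus $D$ is the least repair, and $\mathcal J\in\mathcal K(F_m)=\mathcal C_n[D,S]$.

Conversely, let $\mathcal I\in\mathcal C_n$ and $\mathcal I\to_D\mathcal J\models S$. The three instances of (1), together with (6), give $\mathcal J\models\top\sqsubseteq\exists v.\exists R_0.M_1$. The two interpretations agree on $\Gamma$ and the $M_j$. As $R_0^\uparrow$ is kept, $R_0^{\mathcal J}\subseteq R_0^{\mathcal I}=\rho_n$. Hence the model of $U_n$ supplied by (ii) for $\mathcal I$ satisfies $\top\sqsubseteq\exists v.X_n^1$. $\square$

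**Numbers as programs.** A *machine* over a finite set $\Lambda$ of concept and role names consists of a TBox $\mathrm{Start}(\mathbf Z)$ and $b\ge3$ TBoxes $\Theta_a(\mathbf Z,\bar{\mathbf Z})$, $0\le a<b$, called *instructions*. Here $\mathbf Z,\bar{\mathbf Z}$ are equally long tuples of further concept names. With fresh tuples $\mathbf Z_t$ put
$$\mathrm{Run}(a_1\dots a_n)=\mathrm{Start}(\mathbf Z_0)\cup\bigcup_{t=1}^n\Theta_{a_t}(\mathbf Z_{t-1},\mathbf Z_t).$$
Write $n=\sum_{i\geq 0}d_i(n)b^i$ in base $b$, and let $w(n)=d_1(n)\dots d_n(n)$. The word $w(0)$ is empty.

The digit $d_0$ is left free in order to adjust divisibility. Given a word $a_1\dots a_\ell$ with $a_\ell\ne0$, choose $a_0\in\{0,1,2\}$ so that $n=\sum_{i=0}^{\ell}a_ib^i$ is a multiple of 3. Then
$$\ell<n<b^{\ell+1}\qquad\text{and}\qquad w(n)=a_1\dots a_\ell\,0^{\,n-\ell}.\tag{$**$}$$

**Lemma 2.** From a machine in $\mathcal L$ with consistent $\mathrm{Start}$ one can construct $\mathcal L$-TBoxes $O,T_0,T_1,T_2$ such that:

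(a) $S$ is silent on $\Lambda$.

(b) All steps leading to the $O_t$ are forced. The $\Lambda$-reduct of every infinite model of $\mathrm{Start}$ expands to a model of $O_t$.

(c) If $\mathrm{Run}(w(3m))$ is consistent, then the step leading to $F_m$ is forced and $F_m\approx^\Lambda\mathrm{Run}(w(3m))$.

Only one concept name and three roles, all outside $\Lambda$, are reinterpreted in these steps.

**Proof.** We apply Lemma 1. Let $\Gamma$ consist of $\Lambda$, new roles $v,s$, and new concept names $\mathit{Zero}$ and $\mathit{Prog}_a$ for $a<b$. The tuple $\mathbf X_t$ consists of $X_t^1=\mathit{End}_t$, the names $\mathit{Head}_t,\mathit{Carry}_t,\mathit{Keep}_t$, the names $\mathit{Dig}_t^a$ for $a<b$, and $\mathbf Z_t$. Let
$$\mathrm{Init}(\mathbf X_0)=\{\mathit{Head}_0\sqsubseteq\mathit{Zero},\ \ \top\sqsubseteq\mathit{Dig}_0^0\}\cup\mathrm{Start}(\mathbf Z_0).$$
The TBox $\mathrm{Step}(\mathbf X_{t-1},\mathbf X_t)$ contains the following, for all $a<b$ and $c<b-1$:
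$$\begin{aligned}
&(7)&&\mathit{Head}_t\sqsubseteq\exists s.\mathit{Head}_{t-1},\qquad\top\sqsubseteq\exists v.\mathit{Head}_t,\\
&(8)&&\mathit{Zero}\sqsubseteq\mathit{Carry}_t,\qquad\exists s.(\mathit{Carry}_t\sqcap\mathit{Dig}_{t-1}^{b-1})\sqsubseteq\mathit{Carry}_t,\\
&(9)&&\exists s.\mathit{Dig}_{t-1}^c\sqsubseteq\mathit{Keep}_t,\qquad\exists s.\mathit{Keep}_t\sqsubseteq\mathit{Keep}_t,\\
&(10)&&\mathit{Dig}_{t-1}^a\sqcap\mathit{Keep}_t\sqsubseteq\mathit{Dig}_t^a,\qquad\mathit{Dig}_{t-1}^a\sqcap\mathit{Carry}_t\sqsubseteq\mathit{Dig}_t^{(a+1)\bmod b},\\
&(11)&&\mathit{Dig}_t^a\sqcap\exists v.\mathit{End}_t\sqsubseteq\mathit{Prog}_a,\\
&(12)&&\big(\exists v.(\mathit{Head}_t\sqcap\mathit{Prog}_a)\big)\cdot\Theta_a(\mathbf Z_{t-1},\mathbf Z_t).
\end{aligned}$$

*Claim 1: $U_n^+\models\mathrm{Run}(w(n))$.*

Put $Q_i=\exists s^i.\mathit{Zero}$. We show by induction on $t\le n$ that $U_n\models Q_i\sqsubseteq\mathit{Dig}_t^{d_i(t)}$ for all $i$. For $t=0$ this follows from $\mathrm{Init}$. Assume it for $t-1$. By induction on $i$, axioms (8) and (9) give $Q_i\sqsubseteq\mathit{Carry}_t$ if $d_j(t-1)=b-1$ for all $j<i$, and $Q_i\sqsubseteq\mathit{Keep}_t$ otherwise. Then (10) performs the addition of 1, which proves the statement for $t$.

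Now let $1\le t\le n$. In $U_n^+$, axiom (11) of the last copy yields $Q_t\sqsubseteq\mathit{Prog}_{d_t(n)}$. By $\mathrm{Init}$ and (7), we have $\mathit{Head}_t\sqsubseteq Q_t$ and $\top\sqsubseteq\exists v.\mathit{Head}_t$. So the guard of (12) for $a=d_t(n)$ holds everywhere. This proves the claim.

*Claim 2: Every infinite model of $\mathrm{Start}(\mathbf Z_0)$ expands to a full model of $U_n$. Every infinite model of $\mathrm{Run}(w(n))$ expands to a full model of $U_n^+$.*

In both cases let $v$ be total, choose distinct elements $p_0,p_1,\dots$, and put
$$\mathit{Zero}=\{p_0\},\qquad s=\{(p_{i+1},p_i)\mid i\ge0\},\qquad\mathit{Head}_t=\{p_t\}.$$
Let $\mathit{Dig}_t^a=\{p_i\mid d_i(t)=a\}$, except that $\mathit{Dig}_0^0=\Delta$. For $t\ge1$, let $\mathit{Carry}_t$ consist of those $p_i$ with $d_j(t-1)=b-1$ for all $j<i$, and let $\mathit{Keep}_t$ consist of the other $p_i$. Then $\mathrm{Init}$ and (7)–(10) hold.

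In the first case let all remaining names be empty, including every $\mathit{End}_t$ and $\mathit{Prog}_a$. Then (11) and (12) are vacuous.

In the second case put $\mathit{End}_n=\Delta$ and $\mathit{Prog}_a=\{p_i\mid d_i(n)=a\}$, and let all names not yet interpreted be empty. Then (11) and $\top\sqsubseteq\exists v.\mathit{End}_n$ hold. The guard of (12) is empty unless $a=d_t(n)$, and for that $a$ the instruction belongs to $\mathrm{Run}(w(n))$. This proves the claim.

Claim 2 supplies the full models that Lemma 1 requires. Parts (a) and (b) follow from the corresponding parts of that lemma. For (c), Claim 2 and Lemma 1(c) turn an infinite model of $\mathrm{Run}(w(3m))$ into a model of $F_m$ with the same $\Lambda$-reduct. Lemma 1(c) and Claim 1 give the converse. $\square$

**A machine for all TBoxes.** Consider the following finitely many axiom schemes in concept variables $y_1,y_2,y_3$:
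$$y_1\sqsubseteq y_2,\qquad y_1\equiv A,\qquad y_1\equiv y_2\sqcap y_3,\qquad y_1\equiv\exists r.y_2.$$
Here $A$ ranges over $\top$, $\bot$ and the concept names in $\Sigma$, and $r$ over the roles in $\Sigma$. For $\mathcal{ALC}$ add $y_1\equiv\neg y_2$.

Let $\Lambda$ consist of $\Sigma$, new roles $u,f$, and a new concept name $\mathit{Nil}$. Put $N_i=\exists f^i.\mathit{Nil}$. The machine has $\mathbf Z_t=(Z_t^1,Z_t^2,Z_t^3)$, and $\mathrm{Start}$ says $Z_0^j\equiv\mathit{Nil}$ for $j=1,2,3$. Its instructions are:

- $\mathsf{idle}$, which has number 0: $Z_t^j\equiv Z_{t-1}^j$ for all $j$.
- $\mathsf{inc}_j$, for $j=1,2,3$: $Z_t^j\equiv\exists f.Z_{t-1}^j$, and $Z_t^k\equiv Z_{t-1}^k$ for $k\ne j$.
- $\mathsf{emit}_\varphi$, for each scheme $\varphi$: the axiom $\varphi(\exists u.Z_{t-1}^1,\exists u.Z_{t-1}^2,\exists u.Z_{t-1}^3)$, and $Z_t^j\equiv\mathit{Nil}$ for all $j$.

Let $O,T_0,T_1,T_2$ be given by Lemma 2. As $\mathrm{Run}(w(0))=\mathrm{Start}(\mathbf Z_0)$ is silent on $\Sigma$, part 1 of the proposition follows.

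Now let $H$ be as in part 2. Assign distinct fresh names $Y_0,Y_1,\dots$ to its subconcepts. Define each $Y_i$ by the appropriate scheme, except that those standing for concept names outside $\Sigma$ get no definition. Replace each inclusion of $H$ by the inclusion between the corresponding names, and add $Y_0\sqsubseteq Y_0$. The result $H_1$ is a nonempty set of instances of the schemes, and its models have the same $\Sigma$-reducts as those of $H$. The number of instances and all indices are linear in the size of $H$.

Obtain $H_2$ from $H_1$ by replacing each $Y_i$ with $\exists u.N_i$. A model of $H_2$ gives a model of $H_1$ by interpreting $Y_i$ as $\exists u.N_i$. Conversely, in an infinite model of $H_1$ choose distinct elements $e_0,e_1,\dots$ and put
$$\mathit{Nil}=\{e_0\},\qquad f=\{(e_{i+1},e_i)\mid i\ge0\},\qquad u=\bigcup_i\big(Y_i\times\{e_i\}\big).$$
Then $N_i$ denotes $\{e_i\}$, so $\exists u.N_i$ denotes $Y_i$. Hence $H_2\approx^\Sigma H$.

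For each instance $\varphi(Y_i,Y_j,Y_k)$ in $H_1$, with unused indices set to 0, form the word $\mathsf{inc}_1^{\,i}\,\mathsf{inc}_2^{\,j}\,\mathsf{inc}_3^{\,k}\,\mathsf{emit}_\varphi$. Concatenate these blocks. The length $\ell$ of the result is at most quadratic in the size of $H$, and its last letter is not 0. Choose $n=3m$ by $(**)$.

By induction on $t$, the TBox $\mathrm{Run}(w(n))$ defines each $Z_t^j$ to be one of the concepts $N_i$. Every block starts with $(N_0,N_0,N_0)$ and reaches its last instruction with $(N_i,N_j,N_k)$. So $\mathrm{Run}(w(n))$ is equivalent to $H_2$ together with these explicit definitions. It is therefore consistent, and $\mathrm{Run}(w(n))\approx^\Sigma H$. By Lemma 2(c), the last step is forced and $F_m\approx^\Sigma H$. The bound on $m$ follows from $(**)$, and part 3 follows from Lemma 2. $\square$

### Proof of Proposition 3

We reduce from Post's correspondence problem, which is undecidable (Post 1946). Given pairs $(x_1,y_1),\dots,(x_p,y_p)$ of binary words, it asks for a nonempty index sequence with $x_{a_1}\cdots x_{a_\ell}=y_{a_1}\cdots y_{a_\ell}$. We may assume $p\ge2$. Let $x_0$ and $y_0$ be the empty word $\varepsilon$.

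Take $\Lambda=\{A,\mathit{Nil},f_0,f_1,u\}$. For $x=c_1\dots c_k$ write $\langle x\rangle C=\exists f_{c_k}.\cdots\exists f_{c_1}.C$, so that $\langle y\rangle\langle x\rangle C=\langle xy\rangle C$. Let $\mathrm{Start}$ say $Z_0^1\equiv\mathit{Nil}$ and $Z_0^2\equiv\mathit{Nil}$. For $0\le a\le p$, the instruction $\Theta_a$ contains
$$Z_t^1\equiv\langle x_a\rangle Z_{t-1}^1,\qquad Z_t^2\equiv\langle y_a\rangle Z_{t-1}^2.$$
For $a\ne0$ it also contains
$$\top\sqsubseteq\exists u.Z_t^1,\qquad\exists u.(Z_t^1\sqcap Z_t^2)\sqsubseteq A.$$
Apply Lemma 2 to this machine.

Given any word $a_1\dots a_n$, take the domain $\{0,1\}^*$ with $u$ total and
$$\mathit{Nil}=\{\varepsilon\},\qquad f_c=\{(zc,z)\mid z\in\{0,1\}^*\},\qquad Z_t^1=\{x_{a_1}\cdots x_{a_t}\},\qquad Z_t^2=\{y_{a_1}\cdots y_{a_t}\}.$$
With $A$ true everywhere, this is a model of $\mathrm{Run}(a_1\dots a_n)$. So all steps are forced, and $F_m\approx^\Lambda\mathrm{Run}(w(3m))$ for every $m$. In particular $F_0\equiv^{\{A\}}\emptyset$.

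If the instance has no solution, then $Z_t^1$ and $Z_t^2$ are disjoint in this model whenever $a_t\ne0$. Hence $A$ can be interpreted arbitrarily, and $F_m\equiv^{\{A\}}\emptyset$ for all $m$.

If $a_1\dots a_\ell$ is a solution, choose $n=3m$ by $(**)$. Then $\mathrm{Run}(w(n))$ entails $Z_\ell^1\equiv Z_\ell^2$, and hence $\top\sqsubseteq A$. So $F_m\models\top\sqsubseteq A$ and $F_m\not\equiv^{\{A\}}F_0$. $\square$

### Proof of Proposition 4

Let $T^{(t)}$ be the trigger at step $t\ge1$, so that $T^{(t+2)}=T^{(t)}$. Let $D_t$ be the repair selected at that step, and put $\mathcal K_t=\mathcal K(O_t)$. We identify corresponding bridging axioms of different steps. Obtain $D^{\rm op}$ from $D$ by exchanging $P^\uparrow$ and $P^\downarrow$ for every $P$ and leaving equations as they are. Then $\mathcal I\to_D\mathcal J$ iff $\mathcal J\to_{D^{\rm op}}\mathcal I$.

The first two selections are arbitrary. For $t\ge2$, take $\mathcal J\in\mathcal K_t$ and $\mathcal I\in\mathcal K_{t-1}$ with $\mathcal I\to_{D_t}\mathcal J$. Since $\mathcal I\models T^{(t+1)}$, the set $D_t^{\rm op}$ is a repair for step $t+1$. The receiver selects a minimal repair $D_{t+1}\subseteq D_t^{\rm op}$.

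The numbers $|D_t|$ do not increase for $t\geq2$. So there is $t_0\ge2$ with $D_{t+1}=D_t^{\rm op}$ for all $t\ge t_0$. For such $t$ and any $\mathcal J\in\mathcal K_t$, choose $\mathcal I$ as above. Then
$$\mathcal J\to_{D_{t+1}}\mathcal I\to_{D_{t+2}}\mathcal J,$$
so $\mathcal I\in\mathcal K_{t+1}$ and $\mathcal J\in\mathcal K_{t+2}$. Thus $\mathcal K_t\subseteq\mathcal K_{t+2}$.

Every outcome has the form $\mathcal K_t[D,S]$ for one of finitely many sets $D$. For fixed $D$ and fixed parity of $t\ge t_0$, these classes form a chain. The indices $t<t_0$ contribute finitely many further classes.

Finally, an $r$-cycle of prime length $p$ with $A$ true at exactly one point satisfies $A\sqsubseteq\exists r^p.A$ and violates $A\sqsubseteq\exists r^{p'}.A$ for every other prime $p'$. So these TBoxes are pairwise incomparable under entailment, and each chain accounts for at most one of them. $\square$

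### Proof of Proposition 5

Let the triggers be $T^{(1)},\dots,T^{(n)}$ and the discarded sets $D_1,\dots,D_n$. By Proposition 1, an interpretation $\mathcal J$ is a public model of the result iff there is a sequence
$$\mathcal I_0\to_{D_1}\mathcal I_1\to_{D_2}\cdots\to_{D_n}\mathcal I_n=\mathcal J$$
with $\mathcal I_0\in\mathcal K(O)$ and $\mathcal I_t\models T^{(t)}$ for $t\geq1$. All $\mathcal I_t$ have the same domain and interpret the constants alike.

Call a tuple *named* if each of its entries is denoted by a constant of $\mathcal V$. Let $\delta(\mathcal I)$ be the set of ground atoms over $\mathcal V$, including equations, that are true in $\mathcal I$. The map $\delta$ has only finitely many values.

Bridging axioms constrain each tuple separately, and ground triggers constrain only named tuples. So, for $\mathcal I_0$ and $\mathcal J$ with the same domain and constants, such a sequence exists iff the following two conditions hold.

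- An unnamed tuple enters a predicate $P$ between $\mathcal I_0$ and $\mathcal J$ only if $P^\uparrow\in\bigcup_tD_t$, and leaves it only if $P^\downarrow\in\bigcup_tD_t$.
- The pair $(\delta(\mathcal I_0),\delta(\mathcal J))$ is connected by a sequence of values of $\delta$ that satisfies the triggers and the kept bridging axioms on named tuples.

The second condition defines a binary relation on the finite range of $\delta$. The class of public models is determined by $\mathcal K(O)$, this relation, and the set $\bigcup_tD_t$. There are only finitely many possibilities for the last two. $\square$
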